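# Peak memory of the particle-based adaptive-lag smoother in strongly mixing state-space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive-lag smoother of Alenlöv and Olsson keeps one particle estimator per marginal and retires it when a sample variance drops below a tolerance $\varepsilon$. Under strong mixing, and in the limit of infinitely many particles, the number of estimators in memory is known to be $O(\log(1/\varepsilon))$ uniformly in time. We determine how much of this guarantee survives with $N$ particles. We assume strong mixing, $K\ge2$ backward draws per particle, a small tolerance, and bounded objective functions whose variances are bounded away from zero. The memory is then almost surely unbounded for every $N\ge2$. Its maximum over $T$ steps grows, up to constant factors, like
$$\frac{\log T}{\log N+N\varepsilon K^{2\log^*(1/\varepsilon)}}\qquad(T\to\infty),$$
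where $\log^*$ is the iterated logarithm. The lower bound comes from an explicit rare genealogy and the upper bound from a Lyapunov function of tower growth. For $\varepsilon=O(1/N)$ we also find the leading constant as $N\to\infty$. It is $1/(K-1)$ in every such model.

## I. Introduction

In a state-space model (SSM), a Markov chain $\{X_t\}_{t\in\mathbb N}$ is seen only through noisy observations $\{Y_t\}_{t\in\mathbb N}$. Online marginal smoothing is the task of tracking all the expectations $\mathbb E[h_s(X_s)\mid Y_{0:t}]$, $s\le t$, as the data arrive. This list gets longer with every observation, so an algorithm with bounded cost per step must stop updating old entries.

The *adaptive-lag smoother* of Alenlöv and Olsson [1] decides by itself when to stop. For each $s$ it stores one number per particle. At every step it replaces each number by the average of $K$ randomly drawn predecessors, and it retires the estimator once the variance of the $N$ numbers is below $\varepsilon$. The number $A_t$ of active estimators determines both the storage and the cost of these updates.

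Under strong mixing, [1, Sec. V-C] bounds the number of active estimators by $O(\log(1/\varepsilon))$ uniformly in $t$, after each sample variance has been replaced by its limit as $N\to\infty$. In an application, however, $N$ is fixed and $t$ grows. We ask for how long the bound remains valid, and what replaces it afterwards.

### A. Previous work

The algorithm of [1] automates the choice of lag in fixed-lag smoothing [2], [3]. Its update is that of the PaRIS algorithm of Olsson and Westerborn [4], who showed that two backward draws make the asymptotic variance stable. Dau and Chopin [5] proved a non-asymptotic stability theorem that covers this update, and their work is the closest finite-$N$ analysis known to us. Geometric forgetting in mean square gives an exponential tail bound for the lag. However, the resulting exponent does not grow with $N$, and no lower bound follows. Dau and Chopin also show that rejection sampling of the backward indices can have heavy-tailed running times without strong mixing, which is a different effect from the one studied here.

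The memory needed for the genealogy of a particle filter, in which each particle has one parent, is analysed in [6]; see also [7]. Other adaptive lags have been proposed for variance estimation [8] and for conditionally Gaussian models [9].

The update is a product of random stochastic matrices. For independent, identically distributed symmetric matrices whose diagonal and nonzero entries are bounded away from zero, Bajović, Xavier, Moura and Sinopoli [10] computed the exponential rate of convergence to consensus in probability. Their rate is set by the most likely way for the network to stay disconnected, and it does not depend on the threshold. Our matrices are not symmetric. One term of our rate is also a disconnection cost, but the other depends on the threshold.

### B. Our contribution

Let
$$H:=N\varepsilon K^{2\log^*(1/\varepsilon)},\qquad I:=\log N+H. \tag{1}$$
We work with $K\ge2$, small $\varepsilon$, and the strong mixing and boundedness assumptions of [1]. For the lower bounds we also require the objective functions to have variances bounded away from zero. We prove that the probability of a lag longer than $k$ is $\exp\{-\Theta(kI)\}$ once $k$ exceeds a constant multiple of $\log(1/\varepsilon)$. Moreover, for $\varepsilon\ge N^{-2}$ and $T\ge\log(1/\varepsilon)$,
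$$\mathbb E\Big[\max_{t\le T}A_t\Big]\asymp\log(1/\varepsilon)+\frac{\log T}{I}. \tag{2}$$

In this range, the order of the bound in [1] therefore extends to the expected peak memory exactly as long as $\log T=O(I\log(1/\varepsilon))$. The lower bound holds for every model and observation record that satisfy the assumptions. The iterated logarithm appears in both bounds with the same base $K^2$, so it cannot be removed from (1).

### C. Outline

Section II fixes notation and Section III recalls the algorithm. Section IV states the results and Section V concludes. All proofs are in the Appendix.

## II. Preliminaries

Let $\operatorname{tow}(0):=1$, $\operatorname{tow}(j+1):=e^{\operatorname{tow}(j)}$, and $\log^*x:=\min\{j\ge0:\operatorname{tow}(j)\ge x\}$. Since $\log^*x=o(\log\log x)$, for each $K$ there is a constant $C$ such that
$$K^{2\log^*x}\le C\sqrt{\log x},\qquad x\ge2. \tag{3}$$

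The state process has transition density $q$ with respect to a reference measure $\mu$. The observation record is fixed, and $g_t(x)$ is the likelihood of the state $x$ at time $t$. All probabilities refer to the randomness of the algorithm.

The particles $\{\xi_t^i\}_{i=1}^N$ come from the bootstrap filter with multinomial resampling. Their normalised weights are $w_t(i)\propto g_t(\xi_t^i)$. For $t\ge1$ and given the past, the $\xi_t^i$ are independent with $\mu$-density $\sum_jw_{t-1}(j)q(\xi_{t-1}^j,\cdot)$.

## III. The adaptive-lag smoother

Fix an integer $K\ge2$, which is denoted by $\tilde N$ in [1]. At time $t\ge1$, each index $i$ makes $K$ *backward draws* $J_t^{i,1},\dots,J_t^{i,K}$ from the distribution
$$\Lambda_t(i,j):=\frac{w_{t-1}(j)\,q(\xi_{t-1}^j,\xi_t^i)}{\sum_{j'}w_{t-1}(j')\,q(\xi_{t-1}^{j'},\xi_t^i)},\qquad 1\le j\le N.$$
All backward draws are conditionally independent given the particles. Let $\mathcal F_t$ be generated by the particles and the draws up to time $t$.

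Estimator $s$ consists of the numbers
$$\tau_{s|s}^i:=h_s(\xi_s^i),\qquad \tau_{s|t}^i:=\frac1K\sum_{l=1}^K\tau_{s|t-1}^{J_t^{i,l}}\quad(t>s). \tag{4}$$
The same draws serve all $s$. Let $\sigma_{s|t}^2$ be the variance of $\{\tau_{s|t}^i\}_{i=1}^N$ under $w_t$. The *lag* of estimator $s$ is
$$L_s:=\inf\{k\ge0:\sigma_{s|s+k}^2<\varepsilon\}.$$
At time $s+L_s$ the algorithm outputs the weighted mean of the $N$ numbers and discards them. Estimator $s$ is *active* at time $t\ge s$ if $L_s>t-s$. We study
$$A_t:=\#\{s\le t:L_s>t-s\},\qquad M_T:=\max_{t\le T}A_t.$$

## IV. Theory

We use three assumptions.

**Assumption 1.** There are positive constants such that $\underline q\le q(x,x')\le\bar q$ and $\underline g\le g_t(x)\le\bar g$ for all $x$, $x'$ and $t$.

Then $\mu$ is finite, and we normalise it to a probability measure. Put $\kappa:=\bar q\bar g/(\underline q\,\underline g)$.

**Assumption 2.** Each $h_t$ takes values in $[0,1]$.

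Up to shifts and a common rescaling of the $h_t$, these are the assumptions of [1]. Constant objective functions have lag zero, so the lower bounds need one more condition.

**Assumption 3.** There is $\alpha>0$ such that each $h_t$ has variance at least $\alpha$ under $\mu$.

This holds, for instance, if $h_t=h$ for all $t$ and $h$ is not $\mu$-almost everywhere constant.

Throughout, $c$, $C$ and $\varepsilon_0$ are positive constants that depend only on $\kappa$, $K$ and, where Assumption 3 is used, $\alpha$. They may change from line to line. A subscript $\delta$ allows further dependence on $\delta$.

### A. Lower bound on the lags

The first result bounds from below the probability that almost no estimator started in a given window is retired within it.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\delta\in(0,1/2]$. There are positive constants $\varepsilon_\delta$ and $C_\delta$ such that the following holds for all $N\ge2$, $\varepsilon\le\varepsilon_\delta$, $t_0\ge1$ and $k\ge1$. Put*
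$$I_+:=(K-1)\log N+C_\delta\big(H+K^{2\log^*N}\big).$$
*Given $\mathcal F_{t_0-1}$, with probability at least $e^{-kI_+}$, at least $(1-\delta)k$ of the estimators $t_0,\dots,t_0+k-1$, including estimator $t_0$, are active at time $t_0+k-1$.*

We describe the construction informally, calling minus the logarithm of a probability its cost. A value is copied intact when some particle draws its holder $K$ times, which costs about $(K-1)\log N$ per step. One outlier preserved in this way keeps the variance at order $1/N$. For larger $\varepsilon$ one could preserve a closed group of about $N\varepsilon$ outliers, at a cost of order $N\varepsilon\log(1/\varepsilon)$ per step.

It is cheaper to keep the closed group much smaller and let its diluted descendants carry the variance. Generation $j$ deviates from the other particles by about $K^{-j}$. Increasing the generation size from $m_{j-1}$ to $m_j$ costs about $m_j\log(m_j/m_{j-1})$. If the sizes shrink like a tower as one goes back from the last generation, then these costs are dominated by the last one. With $n=\log^*(1/\varepsilon)$ generations, the closed group is either a single particle or cheap in comparison. The last generation needs about $K^{2n}N\varepsilon=H$ members.

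### B. Matching upper bound

The next result shows that no other mechanism is cheaper by more than a constant factor.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) For all $N\ge2$, $\varepsilon\le\varepsilon_0$, $s\ge0$ and integers $k\ge C\log(1/\varepsilon)$,*
$$\mathbb P(L_s>k)\le e^{-ckI}.$$

*(ii) For each $\delta\in(0,1/2]$ there are $N_\delta$ and $C_\delta$ such that, for all $N\ge N_\delta$, $\varepsilon\in(0,1)$, $s\ge0$ and integers $k\ge C_\delta\log(N/\varepsilon)$,*
$$\mathbb P(L_s>k)\le N^{-(K-1-\delta)k}.$$

By (3), $I_+\le CI$ when $\delta=1/2$. Hence, under Assumptions 1–3, $-\log\mathbb P(L_s>k)$ is of exact order $kI$ for $s\ge1$ in the range of part (i).

### C. Peak memory requirement

**Theorem 3.** *Let Assumptions 1–3 hold, and let $N\ge2$ and $\varepsilon\le\varepsilon_0$.*

*(i) Almost surely,*
$$\frac cI\le\liminf_{T\to\infty}\frac{M_T}{\log T}\le\limsup_{T\to\infty}\frac{M_T}{\log T}\le\frac CI.$$

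*(ii) If $\varepsilon\ge N^{-2}$ and $T\ge\log(1/\varepsilon)$, then*
$$c\Big(\log\frac1\varepsilon+\frac{\log T}I\Big)\le\mathbb E[M_T]\le C\Big(\log\frac1\varepsilon+\frac{\log T}I\Big).$$

*(iii) For integers $b\ge C\log(1/\varepsilon)$, the time $T_b:=\inf\{t:A_t>b\}$ at which a buffer of $b$ estimators overflows satisfies*
$$e^{cbI}\le\mathbb E[T_b]\le e^{CbI}.$$

When the first term of $I$ dominates, the leading constant does not depend on the model.

**Theorem 4.** *Let Assumptions 1–3 hold, and let $\varepsilon=\varepsilon_N$ satisfy $H=o(\log N)$ as $N\to\infty$. This is the case whenever $\varepsilon_N=O(1/N)$. Then for every $\delta>0$ and all sufficiently large $N$, almost surely,*
$$\frac{1-\delta}{(K-1)\log N}\le\liminf_{T\to\infty}\frac{M_T}{\log T}\le\limsup_{T\to\infty}\frac{M_T}{\log T}\le\frac{1+\delta}{(K-1)\log N}.$$

**Remark 5.** The growth is caused by the backward draws. Suppose that (4) is replaced by the exact average under $\Lambda_t(i,\cdot)$, which costs $O(N^2)$ per step. Since $\Lambda_t(i,j)\ge1/(\kappa N)$, Doeblin's argument, as used in [11], shrinks the oscillation by the factor $1-1/\kappa$ at every step. For small $\varepsilon$ this gives $A_t\le C\log(1/\varepsilon)$ surely, for all $N$ and $t$.

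## V. Conclusion

Under Assumptions 1–3 and for small tolerances, the time-uniform memory bound of [1] does not hold for any finite $N\ge2$, and Theorem 3 gives the exact order of the correction. The correction grows slowly. For $\varepsilon=1/N$, the expected peak memory stays of order $\log N$ if and only if $\log T=O(\log^2N)$.

We have not optimised the constants. Since $\log^*(1/\varepsilon)\le4$ for any practical tolerance, the iterated logarithm matters for the true order and not for tuning. We do not determine the leading constant when $H$ dominates $\log N$. Models without strong mixing, and dependent backward draws such as the Markov chain Monte Carlo draws of [5], are not covered.

## Appendix: Proofs of theorems

### A. Averaging chains

For a probability vector $\pi$ and a real vector $x$, write $\pi x:=\sum_i\pi(i)x(i)$, $\mathbb V_\pi(x):=\min_y\pi(x-y)^2$ and $\operatorname{osc}(x):=\max x-\min x$. Functions of vectors act entrywise.

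Call $\pi$ *flat* if $\pi(i)\le\kappa\pi(j)$ for all $i,j$. Under Assumption 1, $w_t$ and the rows of $\Lambda_t$ are flat. Flatness is preserved by mixtures and by conditioning on a subset. A flat vector on $N$ points has entries in $[1/(\kappa N),\kappa/N]$, so any two such vectors satisfy
$$\pi\le\kappa^2\pi',\qquad\mathbb V_\pi(x)\le\kappa^2\,\mathbb V_{\pi'}(x). \tag{5}$$
Suppose that two groups contain at least $r$ indices each, and that all values of $x$ in one group exceed all values in the other by at least $d$. Then one group lies at distance at least $d/2$ from $\pi x$, so for flat $\pi$,
$$\mathbb V_\pi(x)\ge\frac{rd^2}{4\kappa N}. \tag{6}$$

An *averaging chain* of size $N\ge2$ and horizon $k$ is given by a deterministic $x_0\in[0,1]^N$ and deterministic stochastic matrices $P_1,\dots,P_k$ with flat rows. It evolves by
$$x_u(i)=\frac1K\sum_{l=1}^Kx_{u-1}(J_u^{i,l}),$$
where the $J_u^{i,l}\sim P_u(i,\cdot)$ are independent. Given the particles, $x_u(i)=\tau_{s|s+u}^i$ is such a chain.

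Let $\pi_k$ be uniform and $\pi_{u-1}:=\pi_uP_u$. All these vectors are flat. Put
$$\bar x_u:=\pi_ux_u,\qquad V_u:=\mathbb V_{\pi_u}(x_u),\qquad\nu:=N/\kappa.$$
Measuring disagreement under backward-propagated weights is a standard device in consensus theory; see [12]. We write $\mathbb E_u$ for expectation given the draws up to step $u$.

Set $\gamma:=1-1/(2\kappa^2)$ and $\rho:=(1+\gamma)/2$, and choose $\eta\in(0,1]$ such that
$$e^y-1\le(\rho/\gamma)\,y,\qquad0\le y\le9\eta. \tag{7}$$
Finally, let $\gamma_0:=1/(6K\kappa^3)$ and $k_\varepsilon:=\lfloor\log\varepsilon/(3\log\gamma_0)\rfloor$.

If $Z_1,\dots,Z_N$ are independent and nonnegative, then $\nu\pi_u(i)\le1$ and Jensen's inequality give
$$\log\mathbb E\exp\Big(\nu\sum_i\pi_u(i)Z_i\Big)\le\nu\sum_i\pi_u(i)\log\mathbb E e^{Z_i}\le\nu\sum_i\pi_u(i)\,\mathbb E[e^{Z_i}-1]. \tag{8}$$

Part (i) of the next lemma is a form of the mean-square stability known from [4], [5].

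**Lemma 6.** *Every averaging chain has the following properties.*

*(i) $\mathbb E_{u-1}[\pi_u(x_u-\bar x_{u-1})^2]\le\gamma V_{u-1}$. In particular, $\mathbb EV_u\le\gamma^u$.*

*(ii) $\mathbb E(\bar x_k-\bar x_u)^2\le C\gamma^u/N$.*

*(iii) For $0\le a\le\eta$, $\mathbb E_{u-1}e^{a\nu V_u}\le e^{\rho a\nu V_{u-1}}$. In particular, $\mathbb Ee^{a\nu V_u}\le e^{a\nu\rho^u}$.*

*(iv) Fix $v_0>0$. As $\varepsilon\to0$, the probability that $V_u\ge2\kappa^2\varepsilon$ for all $u\le k\wedge k_\varepsilon$ tends to one, uniformly over chains with $V_0\ge v_0$ and $N\ge\varepsilon^{-1/2}$.*

*Proof.* Since $x_u(i)$ is an average of $K$ independent draws,
$$\mathbb E_{u-1}(x_u(i)-\bar x_{u-1})^2=P_u(i,\cdot)(x_{u-1}-\bar x_{u-1})^2-(1-1/K)\,\mathbb V_{P_u(i,\cdot)}(x_{u-1}).$$
Average over $\pi_u$ and apply (5) to get the first claim of (i). The second follows from $V_u\le\pi_u(x_u-\bar x_{u-1})^2$.

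The sequence $\bar x_u$ is a martingale. The coordinates of $x_u$ are conditionally independent and $\pi_u(i)^2\le(\kappa/N)\pi_u(i)$. By (i), the conditional variance of $\bar x_u$ is therefore at most $\kappa\gamma V_{u-1}/N$. Summing gives (ii).

For (iii), apply (8) conditionally with $Z_i=a(x_u(i)-\bar x_{u-1})^2\le\eta$. Then use (7) and (i), and iterate.

For (iv), let
$$S:=\sum_{r\le N/2}\big(x_u(2r)-x_u(2r-1)\big)^2,$$
so that $V_u\ge S/(2\kappa N)$. Given the past, $S$ is a sum of at least $N/3$ independent terms in $[0,1]$. Each has mean at least $2V_{u-1}/(K\kappa^2)$, by (5). The conditional variance of $S$ is at most $\mathbb E_{u-1}S$, so $S<\frac12\mathbb E_{u-1}S$ has conditional probability at most $4/\mathbb E_{u-1}S$. Thus $V_u<\gamma_0V_{u-1}$ has conditional probability at most $C/(NV_{u-1})$.

Now $\gamma_0^{k_\varepsilon}\ge\varepsilon^{1/3}$. Considering the first step with $V_u<\gamma_0V_{u-1}$, we find that $V_u\ge v_0\varepsilon^{1/3}$ for all $u\le k\wedge k_\varepsilon$, except with probability at most $Ck_\varepsilon\varepsilon^{1/6}/v_0$. This proves (iv). ∎

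### B. Proof of Theorem 1

Set
$$\Delta:=\sqrt\alpha/2,\qquad\zeta:=\frac{\alpha\Delta}{64\kappa^2},\qquad\beta:=\zeta/\kappa^2\le\alpha/4.$$
Choose $\theta_t\in[0,1]$ with $\mu(h_t>\theta_t)\le\beta\le\mu(h_t\ge\theta_t)$. Since
$$\alpha\le\int(h_t-\theta_t)^2\,d\mu\le\beta+\Delta^2+\mu(h_t\le\theta_t-\Delta),$$
we have $\mu(h_t\le\theta_t-\Delta)\ge\alpha/2$. Define
$$\mathsf U_t:=\{i:h_t(\xi_t^i)\ge\theta_t\},\quad\mathsf U_t^+:=\{i:h_t(\xi_t^i)>\theta_t\},\quad\mathsf D_t:=\{i:h_t(\xi_t^i)\le\theta_t-\Delta\}.$$
Call the time $t$ *regular* if
$$|\mathsf U_t|\ge\frac{\beta N}{2\kappa},\qquad|\mathsf U_t^+|\le2\kappa\beta N,\qquad|\mathsf D_t|\ge\frac{\alpha N}{4\kappa}.$$

**Lemma 7.** *If $N\ge C$, each $t\ge1$ is regular with probability at least $1/2$ given $\mathcal F_{t-1}$. Suppose that $t$ is regular, that $\mathsf B\subset\{1,\dots,N\}$ omits at most $\beta N/(4\kappa)$ indices, and that $\pi$ is flat on $\mathsf B$. Then $x=(h_t(\xi_t^i))_{i\in\mathsf B}$ satisfies*
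$$\pi x\le\theta_t-4\zeta,\qquad\mathbb V_\pi(x)\ge v_0:=\frac{\beta\Delta^2}{16\kappa^2}.$$

*Proof.* Given $\mathcal F_{t-1}$, the particles are independent with $\mu$-density in $[1/\kappa,\kappa]$. The first claim follows from Chebyshev's inequality.

The set $\mathsf B$ has at least $N/2$ elements. At least $\beta N/(4\kappa)$ of them are in $\mathsf U_t$ and at least $\alpha N/(8\kappa)$ are in $\mathsf D_t$. Hence
$$\pi x-\theta_t\le\frac{2\kappa}N\,2\kappa\beta N-\frac{\Delta}{\kappa N}\,\frac{\alpha N}{8\kappa}=-4\zeta.$$
The variance bound follows from (6). ∎

*Proof of Theorem 1.* In Steps 1–4 we assume $1/N\le\varepsilon\le\varepsilon_1$, where $\varepsilon_1$ is sufficiently small in terms of $\kappa,K,\alpha,\delta$. Put $t_1:=t_0+k-1$.

Given $\mathcal F_{t_0-1}$, all times in $[t_0,t_1]$ are regular with probability at least $2^{-k}$. We condition on $\mathcal F_{t_0-1}$ and on particles for which this is so. The backward draws in the window remain independent.

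*Step 1: the genealogy.* Let $n:=\log^*(1/\varepsilon)$ and $a_j:=\operatorname{tow}(j)^2$, and set
$$m_n:=\lceil8\kappa H/\zeta^2\rceil,\qquad m_j:=\lceil m_n/a_{n-j}\rceil\quad(0\le j<n),\qquad m:=\sum_{j=0}^nm_j.$$
Since $H\ge K^{2n}\ge n+1$ and $\sum_j1/a_j<\infty$, we have $m\le CH$. By (3), $H/N\to0$ as $\varepsilon\to0$, so we may assume $m\le\beta N/(4\kappa)$.

A *labelling* at time $t$ is an ordered partition of $\{1,\dots,N\}$ into *levels* $\mathsf G_t^0,\dots,\mathsf G_t^n$ and a *bulk* $\mathsf B_t$, with $|\mathsf G_t^j|=m_j$ and $\mathsf G_t^0\subset\mathsf U_t$. The draws at time $t$ *link* a labelling at $t-1$ to a labelling at $t$ if the following hold.

- For $i\in\mathsf G_t^0$, all $K$ draws lie in $\mathsf G_{t-1}^0$.
- For $i\in\mathsf G_t^j$ with $j\ge1$, the first draw lies in $\mathsf G_{t-1}^{j-1}$ and the others lie in $\mathsf B_{t-1}$.
- For $i\in\mathsf B_t$, all $K$ draws lie in $\mathsf B_{t-1}$.

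These patterns are mutually exclusive because $K\ge2$. Thus the draws link a given labelling at $t-1$ to at most one labelling at $t$.

*Step 2: its probability.* Two given labellings are linked with probability at least
$$\Big(\frac{m_0}{\kappa N}\Big)^{Km_0}\Big(1-\frac{\kappa m}N\Big)^{KN}\prod_{j=1}^n\Big(\frac{m_{j-1}}{\kappa N}\Big)^{m_j}.$$
By regularity and the bound $\binom ab\ge(a/b)^b$, the number of labellings at time $t$ is at least
$$\Big(\frac{\beta N}{2\kappa m_0}\Big)^{m_0}\prod_{j=1}^n\Big(\frac N{2m_j}\Big)^{m_j}.$$
A given labelling at $t-1$ is therefore linked to some labelling at $t$ with probability at least
$$\exp\Big(-Cm-(K-1)m_0\log\frac N{m_0}-\sum_{j=1}^nm_j\log\frac{m_j}{m_{j-1}}\Big). \tag{9}$$

Consider the sum in (9). If $m_j=1$, its $j$th term is zero. Otherwise $m_j\le2m_n/a_{n-j}$ and $m_j/m_{j-1}\le a_{n-j+1}$, so the term is at most $4m_n/\operatorname{tow}(n-j)$. The sum is thus at most $Cm_n$.

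If $m_0=1$, then $m_0\log(N/m_0)=\log N$. Otherwise $m_0\le2m_n/a_n$ and $N/m_0\le a_n/\varepsilon\le a_n^2$, so $m_0\log(N/m_0)\le4m_n$.

Hence (9) is at least $p:=\exp\{-(K-1)\log N-CH\}$. Fix a labelling at time $t_0$. With probability at least $p^{k-1}$, it extends to a linked sequence of labellings on $[t_0,t_1]$, and this sequence is unique.

We now condition on one such sequence. The conditioning confines each draw to a prescribed set. The draws therefore remain independent, and each has a flat law on its set. Fix $s\in[t_0,t_1]$. We show that estimator $s$ is active at time $t_1$ with conditional probability $1-o(1)$, where $o(1)\to0$ as $\varepsilon\to0$, uniformly in $N$, $k$, $s$ and the conditioning.

*Step 3: short lags.* The bulk values $x_u:=(\tau_{s|s+u}^i)_{i\in\mathsf B_{s+u}}$ form an averaging chain of size $N-m\ge N/2\ge\varepsilon^{-1/2}$ and horizon $t_1-s$. Lemma 7 gives $V_0\ge v_0$ and $\bar x_0\le\theta_s-4\zeta$.

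Keeping only the bulk terms of the sample variance shows that $\sigma_{s|s+u}^2\ge V_u/(2\kappa^2)$. By Lemma 6(iv), with probability $1-o(1)$ we have $\sigma_{s|s+u}^2\ge\varepsilon$ for all $u\le k_\varepsilon\wedge(t_1-s)$.

*Step 4: long lags.* Let $z:=\bar x_{t_1-s}$. By Lemma 6(ii) and Chebyshev's inequality,
$$z\le\theta_s-3\zeta \tag{10}$$
except with probability at most $C/N\le C\varepsilon$. For any deterministic flat $\pi$ on $\mathsf B_{s+u}$, (5) and Lemma 6(i)–(ii) give
$$\mathbb E[\pi(x_u-z)^2]\le\kappa^2\,\mathbb E[V_u+(\bar x_u-z)^2]\le C\gamma^u. \tag{11}$$

Let $t=s+u\le t_1$ with $u>k_\varepsilon$. For small $\varepsilon$ we have $k_\varepsilon\ge n$. Starting from $i\in\mathsf G_t^n$, follow the first draws backwards. This gives indices $i_0=i,i_1,\dots,i_n$ with $i_j\in\mathsf G_{t-j}^{n-j}$. By (4),
$$\tau_{s|t}^i-z=K^{-n}\big(\tau_{s|t-n}^{i_n}-z\big)+e_i,\qquad e_i:=\sum_{j=0}^{n-1}K^{-j-1}\sum_{l=2}^K\big(x_{u-j-1}(J_{t-j}^{i_j,l})-z\big).$$
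Level 0 draws only from level 0, and $\mathsf G_s^0\subset\mathsf U_s$. Therefore $\tau_{s|t-n}^{i_n}\ge\theta_s$.

The path $(i_j)$ depends only on first draws of non-bulk indices, so it is independent of the bulk chain. Given the path, the draws appearing in $e_i$ have flat laws on the bulk and are also independent of the bulk chain. Their coefficients sum to less than one. Jensen's inequality and (11) thus give $\mathbb Ee_i^2\le C\gamma^{u-n}$.

Apply Markov's inequality to the average of $e_i^2$ over $\mathsf G_t^n$, and to (11) with uniform $\pi$. Except with probability at most $CK^{2n}\gamma^{u-n}$, both of the following hold:

- at least half of the $i\in\mathsf G_t^n$ have $|e_i|\le\zeta K^{-n}$;
- at least half of the $i\in\mathsf B_t$ have $|\tau_{s|t}^i-z|\le\zeta K^{-n}$.

Under (10), the values in the first group are at least $z+2\zeta K^{-n}$, and those in the second are at most $z+\zeta K^{-n}$. Both groups have at least $m_n/2$ members, so (6) yields
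$$\sigma_{s|t}^2\ge\frac{m_n\zeta^2K^{-2n}}{8\kappa N}\ge\varepsilon.$$
The exceptional probabilities sum, over all $u>k_\varepsilon$, to at most $CK^{2n}\gamma^{k_\varepsilon-n}$. This is $o(1)$ because $n=o(k_\varepsilon)$.

For small $\varepsilon_1$, each estimator in the window is therefore inactive at time $t_1$ with conditional probability at most $\delta/4$. By Markov's inequality, with conditional probability at least $1/2$, estimator $t_0$ is active and at most $\delta k$ estimators are inactive. Since $H\ge1$, the event of the theorem has probability, given $\mathcal F_{t_0-1}$, at least
$$2^{-k-1}p^{k-1}\ge\exp\big(-k\{(K-1)\log N+CH\}\big).$$

*Step 5: the remaining parameters.* Let $\varepsilon_\delta:=\Delta^2\varepsilon_1/(4\kappa)$ and $\varepsilon\le\varepsilon_\delta$. Lowering the tolerance can only increase the lags. If $N\ge1/\varepsilon_1$, we may thus apply Steps 1–4 with tolerance $\varepsilon\vee N^{-1}$. The value of $H$ at that tolerance is at most $H+K^{2\log^*N}$.

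If $2\le N<1/\varepsilon_1$, require at each time $t$ in the window that $1\in\mathsf U_t$, that $2\in\mathsf D_t$, and that indices 1 and 2 draw only themselves. Each step has conditional probability at least
$$\frac{\alpha\beta}{2\kappa^2}(\kappa N)^{-2K}\ge e^{-C_\delta}.$$
On this event, $\tau_{s|t}^1-\tau_{s|t}^2\ge\Delta$ for all $t_0\le s\le t\le t_1$. By (6), $\sigma_{s|t}^2\ge\Delta^2/(4\kappa N)\ge\varepsilon$, so all $k$ estimators are active. ∎

### C. Proof of Theorem 2

We first construct the Lyapunov function. Define increasing sequences by
$$b_0:=3,\quad b_{j+1}:=K(b_j-1),\qquad f_0:=0,\quad f_{j+1}:=2K\exp(b_{j+1}^2+f_j).$$
Solving the first recursion shows that $b_j\ge K^j$. Let $\varphi(z):=0$ for $z\le b_1$, and $\varphi(z):=f_j$ for $b_j<z\le b_{j+1}$, $j\ge1$. Put
$$\psi(z):=\eta z^2+\varphi(|z|).$$

**Lemma 8.** *(i) There is $j_0$, depending only on $K$, such that $K^{2j}+\psi(K^j)\le\operatorname{tow}(j+j_0)$ for all $j\ge0$.*

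*(ii) If $z_1,\dots,z_K\in[-R,R]$ have mean $\bar z$, then*
$$e^{\psi(\bar z)}-1\le\frac\rho\gamma\,\eta\bar z^2+\frac1{2K}\sum_{l=1}^K\varphi(|z_l|-1)+e^{\psi(R)}\sum_{l<l'}\mathbf 1\{|z_l|>1,\ |z_{l'}|>1\}.$$

*Proof.* Let $y_j:=b_{j+1}^2+f_j\ge4K^2$. Then $K^{2j}+\psi(K^j)\le2y_j$, and
$$2y_{j+1}\le2K^2y_j+4Ke^{y_j}\le4K^2e^{y_j}\le e^{2y_j}.$$
Part (i) follows on choosing $j_0$ with $\operatorname{tow}(j_0)\ge2y_0$.

In (ii), the first term suffices if $|\bar z|\le3$, by (7). The last term suffices if two of the $|z_l|$ exceed one. In the remaining case, $b_j<|\bar z|\le b_{j+1}$ for some $j\ge0$, and some $l$ satisfies
$$|z_l|>Kb_j-(K-1)=b_{j+1}+1.$$
For this $l$ we have $\varphi(|z_l|-1)\ge f_{j+1}\ge2Ke^{\psi(\bar z)}$, so the middle term suffices. ∎

*Proof of Theorem 2.* Condition on the particles, and consider the averaging chain $x_u(i)=\tau_{s|s+u}^i$ with horizon $k$. All bounds below are uniform in the conditioning. By (5),
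$$L_s>k\quad\Longrightarrow\quad V_u\ge\varepsilon/\kappa^2\ \text{ for all }u\le k. \tag{12}$$

*Step 1: drift at small variance.* For small $\varepsilon$, let
$$R:=K^{\log^*(1/\varepsilon)-j_0-3}\ge1,\qquad\Gamma:=\log\log(1/\varepsilon).$$
Since $\operatorname{tow}(\log^*(1/\varepsilon)-1)<1/\varepsilon$, Lemma 8(i) gives $R^2+\psi(R)\le\Gamma$. Define
$$W_u:=R^2V_u,\qquad\Psi_u:=\inf_{y\in\mathbb R}\pi_u\psi\big(R(x_u-y)\big).$$
We have $\varphi(|z|)\le\Gamma z^2$ for $|z|\le R$, and hence
$$\eta W_u\le\Psi_u\le2\Gamma W_u. \tag{13}$$
We claim that
$$K^2\kappa^4e^\Gamma W_{u-1}\le(1-\rho)\eta \tag{14}$$
implies
$$\log\mathbb E_{u-1}e^{\nu\Psi_u}\le\nu\big(\Psi_{u-1}-\tfrac12(1-\rho)\eta W_{u-1}\big). \tag{15}$$

To see this, write $z:=R(x_{u-1}-\bar x_{u-1})$, $W:=W_{u-1}$ and $\Phi:=\pi_{u-1}\varphi(|z|-1)$. For every real $y$,
$$\pi_{u-1}\psi(z-y)=\eta W+\eta y^2+\pi_{u-1}\varphi(|z-y|).$$
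If $|y|\le1$, the last term is at least $\Phi$. If $|y|>1$, then $\eta y^2\ge\eta\ge\Gamma W\ge\Phi$, by (14). Therefore
$$\Psi_{u-1}\ge\eta W+\Phi. \tag{16}$$

Next, $R(x_u(i)-\bar x_{u-1})$ is the mean of the $K$ independent values $z(J_u^{i,l})$. Each of them exceeds one in modulus with probability at most $\kappa^2W$. Apply (8) with $Z_i=\psi(R(x_u(i)-\bar x_{u-1}))$. By Lemma 8(ii), Lemma 6(i) and the identity $\pi_uP_u=\pi_{u-1}$,
$$\nu^{-1}\log\mathbb E_{u-1}e^{\nu\Psi_u}\le\rho\eta W+\tfrac12\Phi+\tfrac12K^2\kappa^4e^\Gamma W^2.$$
Together with (14) and (16), this proves (15).

*Step 2: the term $H$.* Put
$$F_*:=2\Gamma R^4\varepsilon,\qquad F_u:=\min\{\Psi_u,\ F_*+\eta V_u/2\},\qquad d:=\frac{(1-\rho)\eta R^2\varepsilon}{2\kappa^2}.$$
We show that, on the event $\{V_{u-1}\ge\varepsilon/\kappa^2\}$,
$$\mathbb E_{u-1}e^{\nu F_u}\le e^{\nu(F_{u-1}-d)}. \tag{17}$$

If $F_{u-1}=\Psi_{u-1}$, then (13) and $V_{u-1}\le W_{u-1}$ give $W_{u-1}\le2F_*/\eta\le4\Gamma^3\varepsilon/\eta$. Since $e^\Gamma=\log(1/\varepsilon)$, condition (14) holds for small $\varepsilon$. Then (17) follows from (15).

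Otherwise $\Psi_{u-1}>F_*$, and (13) gives $V_{u-1}>R^2\varepsilon$. Then (17) follows from Lemma 6(iii) with $a=\eta/2$.

Let $k_0:=\lceil\log\varepsilon/\log\rho\rceil$ and $k\ge k_0$. Lemma 6(iii) gives $\mathbb Ee^{\nu F_{k_0}}\le e^{\nu(F_*+\varepsilon)}$. Iterate (17) from $k$ down to $k_0$, and use (12) and $F_k\ge0$. This yields
$$\mathbb P(L_s>k)\le\exp\big(\nu\{F_*+\varepsilon-(k-k_0)d\}\big).$$
Here $(F_*+\varepsilon)/d\le C\Gamma^2\le C\log(1/\varepsilon)$, and $\nu d\ge cH$. Consequently
$$\mathbb P(L_s>k)\le e^{-ckH},\qquad k\ge C\log(1/\varepsilon). \tag{18}$$

*Step 3: contraction of the oscillation.* Let $\lambda:=\delta/(7K)$, and take $N$ sufficiently large in terms of $\kappa,K,\delta$. Set
$$\ell_0:=\Big\lceil\frac{\log N}{\log(1/\rho)}\Big\rceil,\qquad\ell_1:=\lceil K\log N\rceil,\qquad\ell:=\Big\lceil\frac{\ell_0+\ell_1}\lambda\Big\rceil\le C_\delta\log N.$$
We claim that every averaging chain of horizon $\ell$ satisfies
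$$\mathbb P\big(\operatorname{osc}(x_\ell)>N^{-\lambda/2}\operatorname{osc}(x_0)\big)\le N^{-(K-1-6K\lambda)\ell}. \tag{19}$$
This is trivial if $x_0$ is constant. Otherwise, after an affine change, $\min x_0=0$ and $\max x_0=1$.

By Lemma 6(iii) and Markov's inequality, $V_u\le N^{\lambda-1}$ for all $\ell_0\le u<\ell$, except with probability at most $\ell\exp(1-\eta N^\lambda/\kappa)$.

Consider a step $u\in(\ell_0,\ell]$ with $V_{u-1}\le N^{\lambda-1}$. Call it *bad* if some index makes all its $K$ draws in the set $\{j:|x_{u-1}(j)-\bar x_{u-1}|>N^{-\lambda}\}$, and *good* otherwise. By (5) and Chebyshev's inequality, a step is bad with conditional probability at most
$$N(\kappa^2N^{3\lambda-1})^K\le N^{-(K-1-4K\lambda)}.$$
At a good step, every new value has a parent within $N^{-\lambda}$ of $\bar x_{u-1}$, so
$$\operatorname{osc}(x_u)\le(1-1/K)\operatorname{osc}(x_{u-1})+2N^{-\lambda}/K.$$
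The oscillation never increases. After $\ell_1$ good steps it is therefore at most $2N^{-\lambda}+N^{-1}\le N^{-\lambda/2}$.

Outside the exceptional event for the variances, the event in (19) thus requires at least $\ell-\ell_0-\ell_1\ge(1-\lambda)\ell$ bad steps. A union bound over the set of bad steps bounds the probability in (19) by
$$\ell\exp(1-\eta N^\lambda/\kappa)+2^\ell N^{-(K-1-5K\lambda)\ell}.$$
Since $\ell\le C_\delta\log N$, this proves (19) for large $N$.

*Step 4: proof of (ii).* Take $r:=\lfloor k/\ell\rfloor$ consecutive blocks of length $\ell$. A block *succeeds* if it shrinks the oscillation by the factor $N^{-\lambda/2}$. If $L_s>k$, then $\operatorname{osc}(x_k)^2\ge\varepsilon$, so at most $r_0:=\log(1/\varepsilon)/(\lambda\log N)$ blocks succeed.

For $k\ge C_\delta\log(N/\varepsilon)$ with $C_\delta$ large enough,
$$\ell(r-r_0)\ge k-\ell-\ell r_0\ge(1-\lambda)k.$$
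Apply (19) conditionally at the start of each block, and take a union bound over the set of failing blocks. This gives
$$\mathbb P(L_s>k)\le2^rN^{-(K-1-6K\lambda)(1-\lambda)k}\le N^{-(K-1-7K\lambda)k},$$
which is (ii).

*Step 5: proof of (i).* In view of (18), it suffices to show that $\mathbb P(L_s>k)\le N^{-ck}$ for $k\ge C\log(1/\varepsilon)$, and then to take the geometric mean of the two bounds. There are three cases.

- If $\varepsilon\ge N^{-1/2}$, then $H\ge\sqrt N\ge\log N$, and (18) applies.
- If $\varepsilon<N^{-1/2}$ and $N\ge N_{1/2}$, then $\log(N/\varepsilon)\le3\log(1/\varepsilon)$, and (ii) applies with $\delta=1/2$.
- If $N<N_{1/2}$, then $N$ is bounded. By (12) and Lemma 6(i), $\mathbb P(L_s>k)\le\kappa^2\gamma^k/\varepsilon\le N^{-ck}$. ∎

### D. Proofs of Theorems 3 and 4

If $A_t>k$, then some estimator $s\le t-k$ is active at time $t$, and its lag exceeds $k$. Hence
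$$M_T\le\max_{s\le T}L_s. \tag{20}$$
Suppose that $\mathbb P(L_s>k)\le e^{-kI_-}$ for some $I_->0$, all $s$, and all $k$ above a threshold independent of $s$. Then all lags are finite, and the Borel–Cantelli lemma and (20) give
$$\limsup_{T\to\infty}\frac{M_T}{\log T}\le\frac1{I_-}\quad\text{almost surely}. \tag{21}$$

In the other direction, apply Theorem 1 successively to $\lfloor T/k\rfloor$ disjoint windows in $[1,T]$. This gives
$$\mathbb P\big(M_T<(1-\delta)k\big)\le\exp\big(-\lfloor T/k\rfloor e^{-kI_+}\big). \tag{22}$$
With $k=\lfloor(1-\delta)\log T/I_+\rfloor$, the right side is summable over large $T$. Therefore
$$\liminf_{T\to\infty}\frac{M_T}{\log T}\ge\frac{(1-\delta)^2}{I_+}\quad\text{almost surely}. \tag{23}$$

*Proof of Theorem 3.* Take $\delta=1/2$, so that $I_+\le CI$ by (3). Part (i) follows from (21), (23) and Theorem 2(i).

For (ii), (20) and Theorem 2(i) give
$$\mathbb P(M_T>k)\le(T+1)e^{-ckI},\qquad k\ge C\log(1/\varepsilon). \tag{24}$$
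Summing the tail probabilities, and using $I\ge\log2$, proves the upper bound.

For the lower bound, note that $N\ge\varepsilon^{-1/2}$ is large. By Lemma 7 with $\mathsf B=\{1,\dots,N\}$, Lemma 6(iv) and (5), we have $\mathbb P(L_s>k_\varepsilon)\ge1/4$ for every $s\ge1$. Thus
$$\mathbb EM_T\ge\mathbb EA_T\ge(T\wedge k_\varepsilon)/4\ge c\log(1/\varepsilon).$$
Now let $k:=\lfloor\log T/(2I_+)\rfloor$. If $k=0$, then $\log T/I\le C$, and the last display suffices. If $k\ge1$, then $k\le\log T$ and
$$\lfloor T/k\rfloor e^{-kI_+}\ge\frac{\sqrt T}{2\log T}\ge\frac12.$$
By (22), $\mathbb EM_T\ge ck\ge c\log T/I$. Averaging the two lower bounds proves (ii).

For (iii), apply Theorem 1 to consecutive windows of length $k=2b+2$. Each window ends with more than $b$ active estimators with conditional probability at least $e^{-kI_+}$. Hence $\mathbb ET_b\le ke^{kI_+}\le e^{CbI}$.

Conversely, (24) shows that $\mathbb P(T_b>T)\ge1/2$ whenever $T+1\le e^{cbI}/2$. Thus $\mathbb ET_b\ge\frac12\lfloor e^{cbI}/2\rfloor$. This is at least $e^{cbI/2}$ if the constant in the condition $b\ge C\log(1/\varepsilon)$ is large enough. ∎

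*Proof of Theorem 4.* The function $\varepsilon\sqrt{\log(1/\varepsilon)}$ is increasing near zero. So if $\varepsilon_N=O(1/N)$, then (3) gives $H=O(\sqrt{\log N})=o(\log N)$.

In general, $H=o(\log N)$ forces $\varepsilon_N\to0$. For any fixed $\delta'\in(0,1/2]$ and large $N$, Theorem 1 therefore applies with $\delta'$ in place of $\delta$, and $I_+=(K-1+o(1))\log N$ by (3). Theorem 2(ii) allows $I_-=(K-1-\delta')\log N$. Insert these values in (21) and (23), and choose $\delta'$ small in terms of $\delta$. ∎
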